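# Nishiyama's maximal inequality for martingales with jumps: a proof without adaptive truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the maximal inequality of Nishiyama [*Ann. Probab.* **28** (2000) 685–712; **35** (2007) 1194–1200] for stochastic integrals with respect to a compensated integer-valued random measure. The inequality bounds their oscillation by an entropy integral, on the event that the quadratic modulus is bounded. Under the original integrability conditions we treat both of its cases: finitely many jumps with an arbitrary index set, and possibly infinitely many jumps with a countable one. We chain along decreasing upper brackets. All links after the first are then nonpositive and have sub-Gaussian upper tails, so no adaptive truncation is needed. The asymptotic separation assumption of the second case is not needed either.

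## 1. Introduction

The subject of this note is Theorem 2.5 of Nishiyama [5], which extends the theorem with the same number in [4]. Take an integer-valued random measure $\mu$ with compensator $\nu$, a finite stopping time $\tau$, and predictable functions $W^\psi$ indexed by a set $\Psi$. The theorem controls the oscillation in $\psi$ of

$$X^\psi_t=W^\psi*(\mu-\nu)_t,\qquad 0\le t\le\tau,$$

in terms of a series of finite partitions of $\Psi$. With $\overline W$ denoting a predictable envelope of the integrands, there are two settings.

*Case* A. $\overline W*\nu$ is locally integrable, and $\nu([0,\tau]\times E)<\infty$ almost surely, where $E$ is the mark space.

*Case* B. $(\overline W^2\wedge\overline W)*\nu$ is locally integrable, and $\Psi$ is countable.

Case A is due to [4]. Case B is due to [5], under the further assumption that the partitions eventually separate the points of every finite subset of $\Psi$. We do not make that assumption.

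The known proof belongs to the method of bracketing with adaptive truncation, which goes back to Bass [1] and Ossiander [6]. See [7, 10] for expositions, and [8, 11] for related chaining bounds for martingales. Bernstein's inequality is sub-Gaussian only for small integrands. The method therefore assigns a truncation level to each scale, and cuts the chain at the first scale where the bracket is wider than that level. The resulting pieces are then estimated separately. The proof in [5] reuses this decomposition from [4] and changes the treatment of its last term.

Our proof never cuts the chain. The set of differences $W^\psi-W^\phi$ is symmetric, so it is enough to bound the integrals from above. For an upper bound, only the *positive* values of an integrand spoil the sub-Gaussian estimate. If we approximate a difference from above by functions $U_0\ge U_1\ge\cdots$, the links $U_p-U_{p-1}$ have no positive values, and ordinary chaining applies. This settles Case A. Case B follows by deleting the small jumps and applying Fatou's lemma.

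Both ingredients are known. Sums of nonnegative variables have sub-Gaussian lower tails under second moments alone (see Maurer [3]), and Lemma A.1 below is a version of this fact, proved by the usual exponential supermartingale argument. Running minima of upper brackets, and the summation of their entropies, appear in van de Geer and Lederer [9, Section 6], whose chain is the closest to ours but is still truncated adaptively. The contribution here is the observation that the two ingredients together make that truncation unnecessary. We have not found this observation in the literature.

Section 2 contains the definitions and statements, and the Appendix contains the proofs. No result of [4] or [5] is used.

## 2. Results

We follow the notation of [2, Section II.1]. Let $(E,\mathcal E)$ be a Blackwell space, and let $\mu$ be an integer-valued random measure on $\mathbb R_+\times E$, defined on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),P)$. We may assume that the basis is complete. Let $\nu$ be a version of the compensator with $\nu(\{t\}\times E)\le1$ identically. Fixed times of discontinuity are allowed. Let $\tau$ be a finite stopping time, and let $\mathcal W=\{W^\psi:\psi\in\Psi\}$ be a nonempty family of real predictable functions on $\Omega\times\mathbb R_+\times E$.

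**Definition 2.1.** Let $\Delta_\Pi$ be a positive rational number. A *decreasing series of finite partitions* (DFP) of $\Psi$ is a family of partitions

$$\Pi(\varepsilon)=\{\Psi(\varepsilon;k):1\le k\le N_\Pi(\varepsilon)\},\qquad \varepsilon\in(0,\Delta_\Pi],$$

such that $N_\Pi$ is finite and nonincreasing, and $N_\Pi(\Delta_\Pi)=1$. It is *nested* (an NFP) if $\Pi(\varepsilon)$ refines $\Pi(\varepsilon')$ whenever $\varepsilon\le\varepsilon'$. We write

$$J(\delta)=\int_0^\delta\sqrt{\log(1+N_\Pi(\varepsilon))}\,d\varepsilon .$$

**Definition 2.2.** Fix $[0,\infty]$-valued predictable functions $\overline W$ and $\Delta_W(C)$, one for each cell $C$ of these partitions, such that, identically,

$$|W^\psi|\le\overline W\quad(\psi\in\Psi),\qquad |W^\psi-W^\phi|\le\Delta_W(C)\quad(\psi,\phi\in C).$$

The *quadratic modulus* is

$$\|\mathcal W\|_{\Pi,t}=\sup_{\varepsilon\in(0,\Delta_\Pi]\cap\mathbb Q}\ \max_{1\le k\le N_\Pi(\varepsilon)}\frac{\sqrt{\Delta_W(\Psi(\varepsilon;k))^2*\nu_t}}{\varepsilon}.$$

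In [5] these majorants are the minimal ones, and $N_\Pi(\varepsilon)$ is required to tend to infinity as $\varepsilon\downarrow0$. Neither property will be needed.

For $a>0$ put

$$X^\psi=W^\psi*(\mu-\nu),\qquad X^{a,\psi}=W^\psi1_{\{\overline W\le a\}}*(\mu-\nu).$$

In Case A these are differences of pathwise integrals, defined for all $\psi$ outside a single null set. In Case B they are stochastic integrals. The symbol $E^*$ denotes outer expectation.

**Theorem 2.3.** *Assume Case* A *or Case* B, *and let $K,L>0$.*

(i) *Let $\Pi$ be an NFP, $\delta\in(0,\Delta_\Pi]$ and $a=\delta K/\sqrt{\log(1+N_\Pi(\delta/2))}$. Then*

$$E^*\sup_{t\le\tau}\ \max_{k}\sup_{\psi,\phi\in\Psi(\delta;k)}|X_t^{a,\psi}-X_t^{a,\phi}|\,1_{\{\|\mathcal W\|_{\Pi,\tau}\le K\}}\le 226\,KJ(\delta).$$

(ii) *Let $\Pi$ be a DFP. Then*

$$E^*\sup_{t\le\tau}\ \sup_{\psi,\phi\in\Psi}|X_t^\psi-X_t^\phi|\,1_{\{\|\mathcal W\|_{\Pi,\tau}\le K,\ \overline W^2*\nu_\tau\le L\}}\le115\,KJ(\Delta_\Pi)+\frac{4L}{\Delta_\Pi K}.$$

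This contains Theorem 2.5 of [5]. We have made no effort to reduce the constants. Both parts come from one estimate, in which the level $a$ is free.

**Proposition 2.4.** *Assume Case* A *or Case* B. *Let $\Pi$ be a DFP, $\delta\in(0,\Delta_\Pi]\cap\mathbb Q$ and $a,K>0$. Then*

$$E^*\sup_{t\le\tau}\ \max_{k}\sup_{\psi,\phi\in\Psi(\delta;k)}|X_t^{a,\psi}-X_t^{a,\phi}|\,1_{\{\|\mathcal W\|_{\Pi,\tau}\le K\}}\le111\,KJ(\delta)+4a\log(1+N_\Pi(\delta)).\tag{1}$$

The boundedness of paths [5, Theorem 2.6] follows as well, again without separation.

**Corollary 2.5.** *In Case* B, *let $\Pi$ be a DFP with $J(\Delta_\Pi)<\infty$ and $\|\mathcal W\|_{\Pi,\tau}<\infty$ almost surely. Then $\sup_{t\le\tau}\sup_{\psi\in\Psi}|X^\psi_t|<\infty$ almost surely.*

**Remark.** Let $\xi_1,\dots,\xi_n$ be independent with law $Q$. Take $\mu=\sum_i\delta_{(i,\xi_i)}$, $\nu=\sum_i\delta_i\otimes Q$, $\tau=n$, and $W^f=f/\sqrt n$ for $f$ in a class with an integrable envelope. This is Case A, and $X^f_n$ is the empirical process. So the argument also removes adaptive truncation from the oscillation bound behind Ossiander's theorem [6].

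## Appendix: Proofs

Besides elementary stochastic calculus and Doob's inequalities, we use two basic properties of compensators [2, II.1.8, II.1.28 and II.1.33]. Here $g$ is a predictable function.

- **(F1)** If $g\ge0$, then $g*\nu$ is predictable and $E(g*\mu_\infty)=E(g*\nu_\infty)$. If $|g|*\nu$ is locally integrable, then so is $|g|*\mu$, and $g*(\mu-\nu)=g*\mu-g*\nu$ is a local martingale.
- **(F2)** If $g^2*\nu$ is locally integrable, then $g*(\mu-\nu)$ is a locally square-integrable martingale whose predictable quadratic variation is at most $g^2*\nu$.

Write $\rho(g)=(g^2*\nu_\tau)^{1/2}$. For each $\omega$ this is an $L^2$ seminorm. In the following lemma, note that the lower bound of the integrands does not appear in the estimate.

**Lemma A.1.** *Suppose that $\nu([0,\tau]\times E)<\infty$ almost surely. Let $g_1,\dots,g_m$ be bounded predictable functions with $g_i\le b$, where $b\ge0$. Let $\sigma>0$, and let $G$ be an event on which $\rho(g_i)\le\sigma$ for all $i$. Then*

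$$E\Big[1_G\max_i\sup_{t\le\tau}g_i*(\mu-\nu)_t\Big]\le2\sigma\sqrt{\log(em)}+b\log(em).$$

**Proof.** The process $1_{[0,\tau]}*\nu$ is finite and has jumps at most $1$, so it is locally bounded. Let $g\le1$ be bounded, predictable and zero after $\tau$. Put

$$Y=(e^g-1)*\mu,\qquad A=(e^g-1)*\nu,\qquad Z=\exp(g*\mu-A).$$

By (F1), $Y-A$ is a local martingale of finite variation. Since $\mu$ has at most one atom at each time, $Z_s=Z_{s-}(1+\Delta Y_s)e^{-\Delta A_s}$. The continuous part of $dZ$ is $-Z_-\,dA^c$. Hence

$$Z_t=1+\int_0^tZ_{s-}e^{-\Delta A_s}\,d(Y-A)_s+\sum_{s\le t}Z_{s-}\big\{(1+\Delta A_s)e^{-\Delta A_s}-1\big\}.$$

The integrand $Z_-e^{-\Delta A}$ is predictable and locally bounded, and every term of the sum is nonpositive. So $Z$ is dominated by a nonnegative local martingale starting at $1$, and $P(\sup_tZ_t>e^x)\le e^{-x}$. Since $e^u-1\le u+u^2$ for all $u\le1$, we have $\log Z\ge g*(\mu-\nu)-g^2*\nu$.

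Now put $\ell=\log(em)$ and $\lambda=(b+\sigma/\sqrt\ell)^{-1}$, and apply this to each $g=\lambda g_i1_{[0,\tau]}\le1$. The nonnegative variable

$$S=\max_i\sup_{t\le\tau}\big\{\lambda g_i*(\mu-\nu)_t-\lambda^2g_i^2*\nu_t\big\}$$

satisfies $P(S>x)\le1\wedge me^{-x}$, so $ES\le\ell$. On $G$ the maximum in the statement is at most $S/\lambda+\lambda\sigma^2$. Finally, $\ell/\lambda+\lambda\sigma^2\le b\ell+2\sigma\sqrt\ell$. $\square$

**Proof of Proposition 2.4 in Case A.** Put $G=\{\|\mathcal W\|_{\Pi,\tau}\le K\}$ and $V^\psi=W^\psi1_{\{\overline W\le a\}}$. For $p\ge0$ put

$$\varepsilon_p=2^{-p}\delta,\qquad N_p=N_\Pi(\varepsilon_p),\qquad h_p=\log(1+N_p).$$

Let $\Theta$ be the set of ordered pairs $\theta=(\psi,\phi)$ that lie in a common cell of $\Pi(\delta)$, and let $f^\theta=V^\psi-V^\phi$. Exchanging $\psi$ and $\phi$ changes the sign of $f^\theta$. The variable in (1) is therefore

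$$R=1_G\sup_{\theta\in\Theta}\sup_{t\le\tau}f^\theta*(\mu-\nu)_t,$$

with no absolute value.

*The chain.* Choose a point in each nonempty cell of $\Pi(\varepsilon_p)$. Let $C_p\psi$ be the cell containing $\psi$, and $\pi_p\psi$ its chosen point. Define

$$D_p^\theta=\Delta_W(C_p\psi)+\Delta_W(C_p\phi),\qquad U_p^\theta=2a\wedge\min_{0\le j\le p}\big(V^{\pi_j\psi}-V^{\pi_j\phi}+D_j^\theta\big).$$

The $j$th term of the minimum lies between $f^\theta$ and $f^\theta+2D_j^\theta$, and $|f^\theta|\le2a$. Also $\rho(D_p^\theta)\le2K\varepsilon_p$ on $G$. Thus the $U^\theta_p$ are bounded predictable functions with

$$U_0^\theta\ge U_1^\theta\ge\cdots\ge f^\theta,\qquad \rho(U_p^\theta-f^\theta)\le4K\varepsilon_p\ \text{ on }G.\tag{2}$$

We integrate the identity

$$f^\theta=U_0^\theta+\sum_{p=1}^q(U_p^\theta-U_{p-1}^\theta)+(f^\theta-U_q^\theta)$$

against $\mu-\nu$. The last term is nonpositive, so its $\mu$-integral can be dropped. By (2) and the Cauchy–Schwarz inequality, on $G$ and for $t\le\tau$,

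$$(f^\theta-U_q^\theta)*(\mu-\nu)_t\le(U_q^\theta-f^\theta)*\nu_\tau\le4K\varepsilon_q\sqrt{\nu([0,\tau]\times E)}.$$

This bound does not depend on $\theta$ or $t$, and it tends to zero almost surely as $q\to\infty$. With the convention $U_{-1}^\theta=0$, we obtain

$$R\le\sum_{p\ge0}R_p\quad\text{a.s.},\qquad R_p=1_G\sup_{\theta\in\Theta}\sup_{t\le\tau}(U_p^\theta-U_{p-1}^\theta)*(\mu-\nu)_t .$$

Each $R_p$ is nonnegative. It involves only finitely many integrands, as counted below, so it is measurable.

*The links.* Since $\pi_0\psi=\pi_0\phi$, we have $U_0^\theta=2a\wedge D_0^\theta$. There are at most $N_0$ such functions, and $\log(eN_0)\le2h_0$. Lemma A.1 with $b=2a$ and $\sigma=2K\delta$ gives

$$ER_0\le4K\delta\sqrt{2h_0}+4ah_0.$$

For $p\ge1$, the link $U_p^\theta-U_{p-1}^\theta$ is determined by the cells $C_j\psi$ and $C_j\phi$, $j\le p$. So there are at most $m_p=(N_0\cdots N_p)^2$ links, and $\log(em_p)\le3(h_0+\dots+h_p)$. By (2), each link lies between $f^\theta-U_{p-1}^\theta$ and $0$. Lemma A.1 therefore applies with $b=0$ and $\sigma=8K\varepsilon_p$, and gives

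$$ER_p\le16\sqrt3\,K\varepsilon_p\sum_{j=0}^p\sqrt{h_j}.$$

Now $\sum_{p\ge j}\varepsilon_p=2\varepsilon_j$, and $\sum_{j\ge0}\varepsilon_j\sqrt{h_j}\le2J(\delta)$ because $N_\Pi$ is nonincreasing. Hence

$$E^*R\le4ah_0+16\sqrt3\,K\sum_{p\ge0}\varepsilon_p\sum_{j=0}^p\sqrt{h_j}\le4ah_0+64\sqrt3\,KJ(\delta).$$

Since $64\sqrt3<111$, this proves (1). $\square$

**Proof of Proposition 2.4 in Case B.** For $n\ge1$, restrict $\mu$ and $\nu$ to the predictable set $\{\overline W>1/n\}$. This gives an integer-valued random measure $\mu^n$ with compensator $\nu^n$. On that set $1\vee\overline W\le n^2(\overline W^2\wedge\overline W)$, so Case A holds for $\mu^n$. If we keep the same majorants, the quadratic modulus does not increase. Thus (1) holds, with the original event $\{\|\mathcal W\|_{\Pi,\tau}\le K\}$, for the processes

$$X^{n,a,\psi}=W^\psi1_{\{1/n<\overline W\le a\}}*(\mu-\nu)$$

in place of $X^{a,\psi}$.

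Let $T$ be a stopping time with $E[(\overline W^2\wedge\overline W)*\nu_T]<\infty$. By (F2), Doob's inequality and dominated convergence,

$$E\sup_{t\le T}|X_t^{a,\psi}-X_t^{n,a,\psi}|^2\le4E\big[\overline W^21_{\{\overline W\le1/n\}}*\nu_T\big]\longrightarrow0.$$

There is a sequence of such times increasing to infinity, and $\tau$ is finite. So for each $\psi$, $X^{n,a,\psi}\to X^{a,\psi}$ in probability, uniformly on $[0,\tau]$. Fatou's lemma gives (1) with $\psi,\phi$ restricted to any finite subset of $\Psi$. As $\Psi$ is countable, monotone convergence removes the restriction. $\square$

**Proof of Theorem 2.3(i).** Choose a rational $\delta'\in[\delta,\,2\delta\wedge\Delta_\Pi]$. Every cell of $\Pi(\delta)$ lies in a cell of $\Pi(\delta')$, so the left side is bounded by the right side of (1) at $\delta'$. Since $N_\Pi$ is nonincreasing, $J(\delta')\le2J(\delta)$ and

$$a\log(1+N_\Pi(\delta'))\le K\delta\sqrt{\log(1+N_\Pi(\delta))}\le KJ(\delta).$$

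The total is at most $(222+4)KJ(\delta)$. $\square$

**Proof of Theorem 2.3(ii).** Take $\delta=\Delta_\Pi$ and $a=K\Delta_\Pi$ in (1). There is only one cell, and $J(\Delta_\Pi)\ge\Delta_\Pi\sqrt{\log2}$. So the processes $X^{a,\psi}$ contribute at most $115\,KJ(\Delta_\Pi)$.

For the large jumps, put $H=\overline W1_{\{\overline W>a\}}$. In either case $H*\nu$ is locally integrable, so almost surely

$$\sup_{t\le\tau}\sup_{\psi\in\Psi}|X_t^\psi-X_t^{a,\psi}|\le H*\mu_\tau+H*\nu_\tau<\infty.\tag{3}$$

The set $\Gamma=\{(\omega,t):\overline W^2*\nu_t(\omega)\le L\}$ is predictable. Its sections are initial intervals of $\mathbb R_+$, so $(1_\Gamma\overline W^2)*\nu_\infty\le L$. On the event $\{\overline W^2*\nu_\tau\le L\}$ the section contains $[0,\tau]$. Using $H\le\overline W^2/a$ and (F1), we get

$$E\big[(H*\mu_\tau+H*\nu_\tau)1_{\{\overline W^2*\nu_\tau\le L\}}\big]\le\frac2a\,E\big[(1_\Gamma\overline W^2)*\nu_\infty\big]\le\frac{2L}a.$$

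Applying this once for $\psi$ and once for $\phi$ gives the term $4L/(\Delta_\Pi K)$. $\square$

**Proof of Corollary 2.5.** Fix $\phi\in\Psi$, and use (1) with $\delta=\Delta_\Pi$, $a=1$ and $K=1,2,\dots$. This shows that $\sup_{t\le\tau}\sup_\psi|X_t^{1,\psi}-X_t^{1,\phi}|$ is almost surely finite. The càdlàg process $X^{1,\phi}$ is bounded on $[0,\tau]$, and (3), which holds for every $a>0$, controls the remaining part. $\square$
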